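# Fast Rates for Arbitrary Non-Conflicting Gradient Aggregation in Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training one model on $m$ competing losses requires a rule for merging their gradients. Hu, Ho and Yu (2026) proved that every non-conflicting direction in the convex hull of the gradients approaches Pareto stationarity at rate $O(1/\sqrt T)$. We sharpen this theorem, with no further restriction on the directions, for the update in which no step is longer than its predecessor. Our bound adapts to the geometry of the problem and has the earlier bound, including its constant, as a limiting case. It gives $O(\log T/T)$ under gradient domination, without convexity. The same update attains $e^{-\Omega(\sqrt T)}$ under a Polyak–Łojasiewicz (PL) condition, $O(m^{3/2}\log T/T)$ under convexity, and linear convergence of the iterates under strong convexity. Individual objectives are allowed to increase. We also prove that a constant step cannot achieve the convex rate: for every $\delta>0$, it may need $\Omega(\epsilon^{-2+\delta})$ iterations to reach accuracy $\epsilon$ on convex problems with a fixed number of objectives.

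## 1 Introduction

Multi-task, federated and fairness-aware learning all ask a single model to serve several losses. Gradient-based multi-objective optimization (MOO) does so by aggregating the component gradients into one direction per iteration. Well-known aggregators include MGDA (Fliege and Svaiter, 2000; Désidéri, 2012), DualProj (Lopez-Paz and Ranzato, 2017), Nash-MTL (Navon et al., 2022) and UPGrad (Quinton and Rey, 2024).

Hu, Ho and Yu (2026, Theorem 2) identified a common reason for their convergence. If each direction lies in the convex hull of the gradients and conflicts with none of them, then the best Pareto stationarity measure among $T$ iterates is $O(1/\sqrt T)$. The aggregator may even change at every iteration. However, this rate does not improve on easier problems, and they list rates under PL or strong convexity as future work. The difficulty is that non-conflict is only a first-order property. A step orthogonal to the gradient of a strictly convex objective increases that objective, however short the step is.

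We control these increases by clipping each direction to the smallest norm seen so far. Our contributions are as follows.

- We prove an adaptive version of the non-conflicting convergence theorem for smooth non-convex objectives (Theorem 1). Its potential is a Nash bargaining value, which takes the place of the sum of the objectives.
- We obtain fast rates for the whole class of directions under gradient domination, PL, convexity and strong convexity (Corollaries 1–3 and Theorem 2). The algorithm need not know which case holds.
- We show that for a constant step, the exponent $1/2$ cannot be improved uniformly in $m$, even on convex problems (Theorem 3).
- We show that our convex bound is tight for the clipped update in both $m$ and $T$, up to the logarithm (Theorem 4).

| Objectives | Hu et al. (2026) | This paper |
|---|---|---|
| smooth | $T^{-1/2}$ | the same bound |
| gradient domination with exponent $a\in(0,1]$ | $T^{-1/2}$ | $(\log T/T)^{1/(2-a)}$ |
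| PL | $T^{-1/2}$ | $e^{-\Omega(\sqrt T)}$ |
| convex, bounded level set | $T^{-1/2}$ | $\log T/T$ |
| strongly convex | $T^{-1/2}$ | $e^{-\Omega(T)}$ |

*Table 1: Rates to Pareto stationarity that hold for all non-conflicting directions in the convex hull.*

## 2 Related Works

**Rates for particular directions.** For multi-objective steepest descent, sublinear convex rates and linear strongly convex rates are due to Fliege et al. (2019) and Zeng et al. (2019). Tanabe et al. (2023) treat the proximal case through merit functions, including under a PL condition. Chen et al. (2024) and Jiang (2026) study rescaled variants. Quinton and Rey (2024) analyze UPGrad on convex problems, and Zhao (2026) proves simultaneous descent and an $O(1/\sqrt T)$ rate for inexact Nash aggregation. Sampaio (2025) studies oracle complexity when the algorithm is free to choose its directions. In our setting, the directions are supplied by an arbitrary non-conflicting rule.

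**Rates for the whole class.** The closest work is Hu et al. (2026). Besides the theorem above, they prove an $O(1/T)$ bound on a weighted function value for convex objectives (their Theorem 3). That result assumes that every objective decreases at every iteration. We make no such assumption.

**Origins of our tools.** Norm clipping is a standard device (Pascanu et al., 2013). AutoClip (Seetharaman et al., 2020) sets the threshold to a percentile of past norms, and the running minimum is its extreme case. Our first potential uses the product of Nash (1950). Navon et al. (2022) apply that product to directional derivatives to select a direction, whereas we apply it to function values and only in the analysis. Our gap function is related to the merit function of Tanabe et al. (2023), and our second potential is in the spirit of estimate sequences (Nesterov, 2018).

## 3 Preliminaries

### 3.1 Multi-Objective Optimization

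Let $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$. Throughout, each $f_k$ is bounded below and $L$-smooth, meaning that its gradient is $L$-Lipschitz. Inequalities between vectors are componentwise, and $\Delta$ is the probability simplex. Given a starting point $w_0$, put
$$F=\sum_kf_k,\qquad F_0=F(w_0)-\inf F,\qquad \mathcal W=\{w:F(w)\le F(w_0)\}.$$
The set $f(\mathcal W)$ is bounded, since each coordinate is bounded below and their sum is bounded above.

### 3.2 Pareto Stationarity and Admissible Directions

Write $J(w)=[\nabla f_1(w),\dots,\nabla f_m(w)]$. The measure of Pareto stationarity is
$$\gamma(w)=\min_{\lambda\in\Delta}\|J(w)\lambda\|.$$
We study the update $w_{t+1}=w_t-\eta_td_t$, and abbreviate $J_t=J(w_t)$.

**Definition 1 (Admissible Direction).** The direction $d_t$ is *admissible* if $d_t=J_t\lambda_t$ for some $\lambda_t\in\Delta$ and $J_t^\top d_t\ge0$.

These are the two conditions in Theorem 2 of Hu et al. (2026). Since $F$ is $mL$-smooth, their theorem gives, for the constant step $\eta_t=1/(mL)$,
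$$\min_{t\le T}\gamma(w_t)\le\sqrt{2mLF_0/T}.\tag{1}$$

## 4 Adaptive Rates for Non-Conflicting Directions

We use the *clipped step*
$$\eta_t=\eta\,\frac{\Gamma_t}{\|d_t\|},\qquad\Gamma_t=\min_{s\le t}\|d_s\|.\tag{2}$$
If some $d_t$ vanishes, then $w_t$ is Pareto stationary and the iterates stay there. We always have $\min_{t\le T}\gamma(w_t)\le\Gamma_T$, so it suffices to bound $\Gamma_T$. Rule (2) is among the step sizes permitted by Theorem 1 of Hu et al. (2026), which gives (1) for it.

In Sections 4.1 and 4.2, the directions are arbitrary admissible ones and the step is (2) with $\eta=1/(mL)$. All proofs are in the appendices.

### 4.1 The non-convex case

For $w\in\mathcal W$ and $\nu\ge0$, define the gap
$$G(w,\nu)=\sup_{z\in\mathcal W}\langle\nu,f(w)-f(z)\rangle.$$

**Definition 2 (Gap Modulus).** A function $\omega:(0,\infty)\to(0,\infty)$ is a *gap modulus* if $\omega(r)$ is nondecreasing, $\omega(r)/r$ is nonincreasing, and
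$$G(w,\lambda)\le\omega(\|J(w)\lambda\|)$$
for all $w\in\mathcal W$ and $\lambda\in\Delta$ with $J(w)\lambda\ne0$.

A large enough constant is always a gap modulus, so the next theorem applies to every problem of Section 3.

**Theorem 1 (Adaptive Convergence of Non-Conflicting Directions).** *Let $\omega$ be a gap modulus and let $\beta>1$. If $\Gamma_T>0$, then*
$$\sum_{t=0}^T\frac{\Gamma_t^2}{\omega(\Gamma_t)}\le\frac{2\beta(\beta+1)}{\beta-1}\,m^2L\,\log\frac{\beta\,\omega(\Gamma_0)+F_0/m}{\beta\,\omega(\Gamma_T)}.\tag{3}$$

Taking $\omega$ constant and letting $\beta\to\infty$ gives $\sum_t\Gamma_t^2\le2mLF_0$, and hence (1). A power modulus gives a strictly better exponent.

**Corollary 1 (Gradient Domination).** *If $\omega(r)=Cr^a$ is a gap modulus with $0<a\le1$, then $\Gamma_T=O\big((\log T/T)^{1/(2-a)}\big)$.*

The case $a=1$ does not require convexity in $w$. For example, let $f_k=\phi_k\circ H$ with $\phi_k$ convex and differentiable. Suppose that $H(\mathcal W)$ has diameter $D$ and that $\|H'(w)^\top v\|\ge\sigma\|v\|$ on $\mathcal W$, with $\sigma>0$. Then $\omega(r)=Dr/\sigma$ is a gap modulus.

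**The potential.** The proof of Theorem 1 tracks
$$\Psi_c(w)=\min_{\nu>0}\Big\{G(w,\nu)+c\|\nu\|_1-\sum_k\log\nu_k\Big\}-m,\qquad c>0.\tag{4}$$
This is the dual form of maximizing $\sum_k\log(f_k(w)+c-y_k)$ over $y$ in the closed convex hull of $f(\mathcal W)$. In other words, it is a bargaining value with disagreement point $f(w)+c\mathbf 1$. The slack $c$ absorbs the second-order increases of the objectives. Because steps never lengthen, $c$ never has to grow, and reducing $c$ only lowers the potential.

The same argument also handles the PL condition.

**Corollary 2 (PL Objectives).** *Let $0<\mu\le L$ and $\kappa=L/\mu$. Suppose that*
$$\langle\lambda,f(w)\rangle-\inf\langle\lambda,f\rangle\le\frac{\|J(w)\lambda\|^2}{2\mu}\qquad\text{for all }\lambda\in\Delta,\ w\in\mathcal W.$$
*Then*
$$\Gamma_T^2\le2\|\nabla F(w_0)\|^2\exp\Big(-\frac{T}{24\,m\kappa\sqrt{m^2\kappa+T}}\Big).$$

### 4.2 The convex case

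Convexity reduces the factor $m^2$ in (3) to $m^{3/2}$, and strong convexity gives a linear rate. One statement covers both.

**Theorem 2 (Convergence without Monotone Descent).** *Let $D\ge0$ and $0<\mu\le\sqrt m\,L$. Suppose that for all $k$ and all $w,z\in\mathcal W$,*
$$f_k(z)\ge f_k(w)+\langle\nabla f_k(w),z-w\rangle+\tfrac\mu2\big(\|z-w\|^2-D^2\big)_+.\tag{5}$$
*Then*
$$\Gamma_T\le\max\Big\{\mu D,\ \ 2\|\nabla F(w_0)\|\exp\Big(-\frac{\mu T}{80\,m^{3/2}L}\Big)\Big\}.$$

**Corollary 3.** *(I) Suppose the objectives are convex and $\operatorname{diam}\mathcal W\le D$. For every $T\ge2$,*
$$\min_{t\le T}\gamma(w_t)\le\Gamma_T\le\frac{80\,m^{3/2}LD\log T}{T}.$$
*Moreover, there is $\lambda\in\Delta$, depending on $T$, such that for all $z$,*
$$\langle\lambda,f(w_T)-f(z)\rangle\le\Gamma_T\big(D+\|w_0-z\|\big)+\frac{T\,\Gamma_T^2}{2m^2L}=O\Big(\frac{\log^2T}{T}\Big).$$

*(II) Suppose the objectives are $\mu$-strongly convex. Then $w_t$ converges to a Pareto optimal point $w_\infty$, and*
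$$\|w_T-w_\infty\|\le\frac{320\sqrt m\,\|\nabla F(w_0)\|}{\mu}\exp\Big(-\frac{\mu T}{80\,m^{3/2}L}\Big).$$

**Examples.** Hu et al. (2026) show that MGDA is admissible, as are Nash-MTL, DualProj and UPGrad after normalization into the convex hull. The same holds for their Greedy-DCP, which projects each gradient onto the dual cone $\{d:J^\top d\ge0\}$ and selects the longest projection. All the rates above therefore hold for these methods, and for every schedule that mixes them.

### 4.3 Why the step must be controlled

Let $\mathcal C(m,L,D)$ be the class of problems of Section 3 with $m$ convex objectives and $\operatorname{diam}\mathcal W\le D$. On this class, the clipped step reaches $\gamma\le\epsilon$ in $O(\epsilon^{-1}\log(1/\epsilon))$ iterations. A constant step does not.

**Theorem 3 (Slow Convergence of Constant Steps).** *Fix any $L,D,\eta>0$, and let $\eta_t\equiv\eta$.*

*(I) There is $c>0$ with the following property. For all small $\epsilon$, some problem in $\mathcal C(3,L,D)$ on $\mathbb R^3$ has an admissible run with $\gamma(w_t)\ge\epsilon$ for all $t\le c\,\epsilon^{-4/3}$. The run uses only MGDA and Greedy-DCP.*

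*(II) For every $\delta\in(0,1)$ there are $m=O(\delta^{-1}\log(2/\delta))$ and $c>0$ with the following property. For all small $\epsilon$, some problem in $\mathcal C(m,L,D)$ has an admissible run with $\gamma(w_t)\ge\epsilon$ for all $t\le c\,\epsilon^{-2+\delta}$. The dimension depends only on $\delta$.*

In these examples, an occasional long step raises some objectives through their curvature, which starts a new slow phase of short steps. Rule (2) excludes this pattern.

Finally, retuning the base step cannot improve our convex bound by more than its logarithm.

**Theorem 4 (Tightness for the Clipped Step).** *Fix $m\ge2$ and any $L,D,\eta>0$, and use (2). For all small $\epsilon$, some problem in $\mathcal C(m,L,D)$ has an admissible run with $\gamma(w_t)\ge\epsilon$ for all $t\le m^{3/2}LD/(900\,\epsilon)$.*

## 5 Conclusion

Once step lengths are kept from growing, the convex hull and non-conflicting conditions suffice for fast rates on well-behaved problems. With a constant step, they can give nearly the non-convex worst case even when all objectives are convex.

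There are several limitations. We assume that each objective is smooth and bounded below, whereas (1) needs this only for their sum. Our bounds hold uniformly over aggregators, and a particular one such as MGDA can have better dependence on $m$. Clipping also slows all later progress after one very short direction. We leave open the exact logarithmic factor in the convex case, and whether the PL rate can be made linear.

## References

- J. Chen, L. Tang and X. Yang (2024). Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253.
- J.-A. Désidéri (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique* 350.
- J. Fliege and B. F. Svaiter (2000). Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research* 51.
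- J. Fliege, A. I. F. Vaz and L. N. Vicente (2019). Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software* 34.
- Z. Hu, K. Ho and Y. Yu (2026). A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.
- S. Jiang (2026). Auto-conditioned gradient descent methods for multiobjective optimization. arXiv:2611.17949.
- D. Lopez-Paz and M. Ranzato (2017). Gradient episodic memory for continual learning. *NeurIPS*.
- J.-J. Moreau (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la SMF* 93.
- J. Nash (1950). The bargaining problem. *Econometrica* 18.
- A. Navon et al. (2022). Multi-task learning as a bargaining game. *ICML*.
- Y. Nesterov (2018). *Lectures on Convex Optimization*. Springer.
- R. Pascanu, T. Mikolov and Y. Bengio (2013). On the difficulty of training recurrent neural networks. *ICML*.
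- P. Quinton and V. Rey (2024). Jacobian descent for multi-objective optimization. arXiv:2406.16232.
- P. R. Sampaio (2025). Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550.
- P. Seetharaman, G. Wichern, B. Pardo and J. Le Roux (2020). AutoClip: adaptive gradient clipping for source separation networks. arXiv:2007.14469.
- H. Tanabe, E. H. Fukuda and N. Yamashita (2023). Convergence rates analysis of a multiobjective proximal gradient method. *Optimization Letters* 17.
- L. Zeng, Y. Dai and Y. Huang (2019). Convergence rate of gradient descent method for multi-objective optimization. *Journal of Computational Mathematics* 37.
- J. Zhao (2026). Nash gradient aggregation as risk budgeting. arXiv:2611.35897.

## A Proofs of the upper bounds

When bounding $\Gamma_T$, we may assume $\Gamma_T>0$. For $t\le T$, put
$$h_t=\eta\Gamma_t=\|w_{t+1}-w_t\|,\qquad x_t=J_t^\top d_t/\|d_t\|.$$
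Admissibility gives $x_t\ge0$ and $\langle\lambda_t,x_t\rangle=\|d_t\|$. Hence, for every $\nu>0$,
$$\|d_t\|\le\langle\nu,x_t\rangle\sum_k\frac{\lambda_{t,k}}{\nu_k}.\tag{6}$$
Smoothness gives
$$f(w_{t+1})\le f(w_t)-h_tx_t+\tfrac L2h_t^2\,\mathbf 1.\tag{7}$$
With $\nu=\mathbf 1$, inequality (6) yields $\Gamma_t\le\langle\mathbf 1,x_t\rangle\le\|\nabla F(w_t)\|$. Summing the coordinates of (7), we get
$$F(w_{t+1})\le F(w_t)-\tfrac\eta2\Gamma_t^2.\tag{8}$$
In particular, all iterates lie in $\mathcal W$.

For a given $t$, let $t'\le t$ be the first index with $\|d_{t'}\|=\Gamma_t$. Every step from $t'$ to $t$ has length $\eta\Gamma_t$, so (7) also gives
$$f(w_t)\le f(w_{t'})+\frac{t\,\Gamma_t^2}{2m^2L}\,\mathbf 1.\tag{9}$$

### A.1 The bargaining potential

**Lemma 1.** *Let $w\in\mathcal W$ and $c>0$. The minimum in (4) is attained, $\Psi_c(w)$ is nondecreasing in $c$, and*
$$m\log c\le\Psi_c(w)\le m\log(c+F_0/m).$$
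*Any minimizer $\nu$ satisfies:*

1. *$\|\nu\|_1\le m/c$;*
2. *$\sum_k\lambda_k/\nu_k\le c+G(w,\lambda)$ for all $\lambda\in\Delta$;*
3. *$\Psi_c(w')\le\Psi_c(w)+\langle\nu,f(w')-f(w)\rangle$ for all $w'\in\mathcal W$.*

*Proof.* The function $G(w,\cdot)$ is the support function of a bounded set containing $0$. It is therefore continuous, sublinear and nonnegative. Each term $c\nu_k-\log\nu_k$ is at least $1+\log c$, and tends to infinity as $\nu_k\to0$ or $\nu_k\to\infty$. This gives attainment and the lower bound. For the upper bound, take $\nu=\mathbf 1/(c+F_0/m)$ and use $G(w,\mathbf 1)\le F_0$. Monotonicity in $c$ is immediate.

Let $\nu$ be a minimizer. Differentiating along the ray $\rho\nu$ at $\rho=1$ gives $G(w,\nu)+c\|\nu\|_1=m$, which proves item 1.

Comparing $\nu$ with $\nu+\tau\lambda$ for $\tau>0$, sublinearity gives
$$0\le\tau\big(G(w,\lambda)+c\big)-\sum_k\log(1+\tau\lambda_k/\nu_k).$$
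Divide by $\tau$ and let $\tau\downarrow0$ to obtain item 2.

Item 3 follows by using $\nu$ at $w'$, since $G(w',\nu)=G(w,\nu)+\langle\nu,f(w')-f(w)\rangle$. ∎

**Lemma 2.** *Let $\beta>1$ and $\omega_0\ge\dots\ge\omega_T>0$. Let $\nu_t$ attain $\Psi_{c_t}(w_t)$, where $c_t=\beta\omega_t$. Suppose that*
$$\sum_k\frac{\lambda_{t,k}}{\nu_{t,k}}\le(\beta+1)\,\omega_t\,\frac{\|d_t\|}{\Gamma_t}\qquad(t\le T).\tag{10}$$
*Then (3) holds with $\omega_t$ in place of $\omega(\Gamma_t)$.*

*Proof.* By (6) and (10), $\langle\nu_t,x_t\rangle\ge\Gamma_t/((\beta+1)\omega_t)$. Combining (7) with items 1 and 3 of Lemma 1,
$$\Psi_{c_t}(w_t)-\Psi_{c_t}(w_{t+1})\ge\frac{h_t\Gamma_t}{(\beta+1)\omega_t}-\frac{mLh_t^2}{2\beta\omega_t}=\frac{\beta-1}{2\beta(\beta+1)}\cdot\frac{\eta\Gamma_t^2}{\omega_t}.$$
For $t<T$ we have $\Psi_{c_{t+1}}\le\Psi_{c_t}$. The left sides therefore sum to at most
$$\Psi_{c_0}(w_0)-\Psi_{c_T}(w_{T+1})\le m\log\frac{c_0+F_0/m}{c_T}.$$
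Substituting $\eta=1/(mL)$ finishes the proof. ∎

**Proof of Theorem 1.** Take $\omega_t=\omega(\Gamma_t)$, which is nonincreasing in $t$. Since $\|d_t\|\ge\Gamma_t$, Definition 2 gives
$$G(w_t,\lambda_t)\le\omega(\|d_t\|)\le\omega_t\|d_t\|/\Gamma_t.$$
Item 2 of Lemma 1 now gives (10), and Lemma 2 applies. ∎

**Proof of Corollary 1.** With $\beta=3$, inequality (3) gives
$$(T+1)\,\Gamma_T^{2-a}\le12\,Cm^2L\log\frac{\Gamma_0^a+F_0/(3mC)}{\Gamma_T^a}.$$
If $\Gamma_T\le1/T$, the claim is immediate. Otherwise the logarithm is $O(\log T)$. ∎

**Proof of Corollary 2.** Put $A=\sqrt{\kappa+T/m^2}\ge1$. Fix $t\le T$ and let $\phi=\langle\lambda_{t'},f\rangle$, with $t'$ as in (9). By smoothness, (9), and the PL inequality at $w_{t'}$,
$$\gamma(w_t)^2\le\|\nabla\phi(w_t)\|^2\le2L\big(\phi(w_t)-\inf\phi\big)\le A^2\Gamma_t^2.$$

We verify (10) for $\beta=3$ and $\omega_t=2A\Gamma_t^2/\mu$. If $\|d_t\|\le A\Gamma_t$, then
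$$G(w_t,\lambda_t)\le\|d_t\|^2/(2\mu)\le\omega_t\|d_t\|/\Gamma_t,$$
and item 2 of Lemma 1 gives (10).

Otherwise, let $\rho=A\Gamma_t/\|d_t\|<1$, let $\lambda^*$ attain $\gamma(w_t)$, and set $\tilde\lambda=\rho\lambda_t+(1-\rho)\lambda^*$. Then $\|J_t\tilde\lambda\|\le2A\Gamma_t$, so $G(w_t,\tilde\lambda)\le A\omega_t$. Applying item 2 to $\tilde\lambda\ge\rho\lambda_t$ gives
$$\rho\sum_k\lambda_{t,k}/\nu_{t,k}\le(3+A)\,\omega_t\le4A\omega_t,$$
which is again (10).

Finally, $\Gamma_0\le\|\nabla F(w_0)\|$, and the PL inequality with $\lambda=\mathbf 1/m$ gives $F_0/m\le\|\nabla F(w_0)\|^2/(2\mu m^2)$. Lemma 2 therefore yields
$$\frac{(T+1)\mu}{2A}\le12\,m^2L\log\frac{2\|\nabla F(w_0)\|^2}{\Gamma_T^2},$$
and the claim follows by rearranging. ∎

### A.2 Convex objectives

**Proof of Theorem 2.** Assume $\Gamma_T>\mu D$. Set $\Gamma_{-1}=\|\nabla F(w_0)\|\ge\Gamma_0$ and
$$B=\frac{8\sqrt m}{\mu},\qquad K=LB\ge8,\qquad\alpha_t=\frac1{(K\eta\Gamma_t)^2}=\frac{m\mu^2}{64\,\Gamma_t^2}.$$
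Then $\alpha_tD^2\le m/64$ for $-1\le t\le T$. For $w\in\mathcal W$, define
$$Q(w,\nu)=\sup_{z\in\mathcal W}\Big\{\langle\nu,f(w)-f(z)\rangle+\tfrac12\|w-z\|^2\Big\},$$
$$\Phi_t(w)=\inf_{\nu>0,\ \|\nu\|_1\le B}\Big\{\alpha_tQ(w,\nu)-\sum_k\log\frac{m\nu_k}{B}\Big\}.$$
The function $Q$ is nonnegative and convex in $\nu$. By the AM–GM inequality, $\Phi_t\ge0$.

Suppose $\nu\ge0$ and $\|\nu\|_1\ge2/\mu$. With $r=\|w-z\|$, condition (5) bounds the expression defining $Q$ by $\|J(w)\nu\|r-r^2/2+D^2$. Hence
$$Q(w,\nu)\le\tfrac12\|J(w)\nu\|^2+D^2.\tag{11}$$
Choosing $\nu=B\mathbf 1/m$ gives $\Phi_{-1}(w_0)\le\frac12+\frac m{64}\le m$.

*Step 1: lowering the threshold.* We claim that for $0\le t\le T$,
$$\Phi_t(w_t)\le\Phi_{t-1}(w_t)+\tfrac52m\log(\Gamma_{t-1}/\Gamma_t).\tag{12}$$
This is trivial if $\Gamma_t=\Gamma_{t-1}$. Otherwise $\|d_t\|=\Gamma_t$. Put $\rho=\alpha_{t-1}/\alpha_t=(\Gamma_t/\Gamma_{t-1})^2$. For any feasible $\nu$, the vector $\nu'=\rho\nu+(1-\rho)\frac2\mu\lambda_t$ is feasible. By convexity and (11),
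$$\alpha_tQ(w_t,\nu')\le\alpha_{t-1}Q(w_t,\nu)+(1-\rho)\Big(\frac m{32}+\frac m{64}\Big).$$
Since $\nu'\ge\rho\nu$, the logarithmic term grows by at most $m\log(1/\rho)$. As $1-\rho\le\log(1/\rho)$, the total increase is at most $\frac{67}{64}m\log(1/\rho)$. This proves (12).

*Step 2: moving the iterate.* We claim that for $0\le t<T$,
$$\Phi_t(w_{t+1})\le\Phi_t(w_t)-\frac1{4K}.\tag{13}$$
Put $\tau=\eta_t/B$, so that $\tau\le1/(mK)\le1/8$ and $\tau\le\eta_t\mu$. For any feasible $\nu$, the vector $\nu'=(1-\tau)\nu+\eta_t\lambda_t$ is feasible. Expanding the square and using (5), we have for $z\in\mathcal W$
$$\tfrac12\|w_{t+1}-z\|^2\le\tfrac{1-\tau}2\|w_t-z\|^2-\eta_t\langle\lambda_t,f(w_t)-f(z)\rangle+\tfrac12(h_t^2+\tau D^2).$$
Add $\langle\nu',f(w_{t+1})-f(z)\rangle$ to both sides, apply (7), and take the supremum over $z$. Since $L\|\nu'\|_1\le K$,
$$Q(w_{t+1},\nu')\le(1-\tau)Q(w_t,\nu)-h_t\langle\nu',x_t\rangle+\tfrac12\big((K+1)h_t^2+\tau D^2\big).$$

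Next, $(1-\tau)\nu_k=\nu'_k(1-\eta_t\lambda_{t,k}/\nu'_k)$. Taking logarithms and using $-m\log(1-\tau)\le m\tau/(1-\tau)\le8/(7K)$,
$$-\sum_k\log\nu'_k\le-\sum_k\log\nu_k+\frac8{7K}-\eta_t\sum_k\frac{\lambda_{t,k}}{\nu'_k}.$$
The two gains combine through AM–GM and (6):
$$\alpha_th_t\langle\nu',x_t\rangle+\eta_t\sum_k\frac{\lambda_{t,k}}{\nu'_k}\ge2\sqrt{\alpha_th_t\eta_t\|d_t\|}=\frac2K.$$
Also, $\alpha_t(K+1)h_t^2/2\le9/(16K)$ and $\alpha_t\tau D^2/2\le1/(128K)$. The total change is thus at most
$$\frac1K\Big(-2+\frac87+\frac9{16}+\frac1{128}\Big)<-\frac1{4K}.$$
Taking the infimum over $\nu$ proves (13).

*Step 3: summation.* Inequalities (12) and (13) give
$$0\le\Phi_T(w_T)\le m+\tfrac52m\log\frac{\Gamma_{-1}}{\Gamma_T}-\frac T{4K}.$$
Hence $\Gamma_T\le e^{2/5}\,\Gamma_{-1}\,e^{-T/(10mK)}$. Since $10mK=80m^{3/2}L/\mu$ and $e^{2/5}<2$, the theorem follows. ∎

**Proof of Corollary 3.** (I) Condition (5) holds for every $\mu>0$. The compact set $\mathcal W$ contains a minimizer of $F$, so $\|\nabla F(w_0)\|\le mLD$ and $F_0\le mLD^2/2$.

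Put $\mu=80m^{3/2}L\log T/T$. If $\mu\le\sqrt mL$, Theorem 2 gives $\Gamma_T\le\max\{\mu D,\,2mLD/T\}=\mu D$. Otherwise $T<80m\log T$, and (8) gives
$$\Gamma_T\le\frac{mLD}{\sqrt T}\le\frac{mLD\sqrt{80m\log T}}{T}\le\mu D.$$

For the function values, take $\lambda=\lambda_{T'}$, where $T'$ is the first index with $\|d_{T'}\|=\Gamma_T$. Convexity gives $\langle\lambda,f(w_{T'})-f(z)\rangle\le\Gamma_T\|w_{T'}-z\|$. Now apply (9) and $\|w_{T'}-w_0\|\le D$.

(II) Condition (5) holds with $D=0$. With $N=80m^{3/2}L/\mu\ge1$, Theorem 2 gives
$$\sum_{t\ge T}\|w_{t+1}-w_t\|=\eta\sum_{t\ge T}\Gamma_t\le4\eta N\|\nabla F(w_0)\|\,e^{-T/N}.$$
This proves convergence and the stated bound. Since $\Gamma_t\to0$, either the run stops at a Pareto stationary point or $\gamma(w_t)\to0$ along a subsequence. By continuity, $\gamma(w_\infty)=0$. Thus $w_\infty$ is the unique minimizer of $\langle\lambda,f\rangle$ for some $\lambda\in\Delta$, and so it is Pareto optimal. ∎

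## B Proofs of the lower bounds

Notation introduced below is local to each proof.

### B.1 Smoothing and rescaling

Let $\phi$ be a maximum of finitely many affine functions, and define its envelope
$$\phi^\theta(w)=\min_z\big\{\phi(z)+\tfrac\theta2\|z-w\|^2\big\}.$$
The envelope is convex and $\theta$-smooth, with gradient $\theta(w-z)\in\partial\phi(z)$, where $z$ is the minimizer (Moreau, 1965). In particular, it inherits the Lipschitz constant of $\phi$. The optimality condition for $z$ gives the following rule.

**(S)** *If an affine piece with slope $v$ attains the maximum at $w-v/\theta$, then $\nabla\phi^\theta(w)=v$.*

**Lemma 3.** *Let $0<\theta\le\eta L/2$. Consider $m$ convex $\theta$-smooth functions, not necessarily bounded below, and an admissible run with base step $1$, either constant or clipped. Suppose the run stays in the ball $\mathcal B=\{\|w\|\le r\}$, and $\|\nabla f_k(w_0)\|\le\theta r$ for all $k$. Then some problem in $\mathcal C(m,L,D)$ has a run of the same type with base step $\eta$, whose Jacobians and directions are the original ones multiplied by $D/(9r\eta)$.*

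*Proof.* Add $\frac\theta2\operatorname{dist}(\cdot,\mathcal B)^2$ to each function. The results are convex, $2\theta$-smooth and bounded below, and the run is unchanged.

Suppose a point of the new level set has norm $xr$ with $x\ge1$. Convexity at $w_0$ gives $\frac\theta2r^2(x-1)^2\le\theta r^2(x+1)$, so $x\le2+\sqrt5$. The level set therefore has diameter at most $9r$.

Now replace $f(w)$ by $\rho^2f(w/\rho)/\eta$ and $w_t$ by $\rho w_t$, where $\rho=D/(9r)$. ∎

In the proof of Theorem 3 we take $\theta=\min\{1,\eta L/2\}$ and use unit steps.

### B.2 Proof of Theorem 3 (I)

**The objectives.** For an integer $N\ge2$, put
$$\beta=\frac1N,\qquad\alpha=\frac{\theta\beta}{24},\qquad g=\frac{\alpha\beta}{16N}=\frac{\theta}{384N^3}.$$
Write $w=(a_1,a_2,b)$. Let $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$. The function
$$\ell_i(x)=x+\frac{x^2-(x-i)^2}{2N}$$
is affine with slope $1+i/N$. Take $f_1=-2\beta a_1$, $f_2=-2\beta a_2$ and $f_3=\phi^\theta$, where
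$$\phi(w)=\max_{1\le i\le N}\big\{\alpha\beta\,\ell_i(a_{j(i)}/\beta)-(-1)^igb\big\}.$$

Define the boxes
$$P_i(\rho)=\big\{|a_{j(i)}-i\beta|\le\rho\beta,\ \ |a_{j(i+1)}-(i-1)\beta|\le\rho\beta,\ \ |b|\le1+\rho\big\}.$$
On $P_i(1/4)$, the number $x=a_{j(i)}/\beta$ is the larger of $a_1/\beta$ and $a_2/\beta$, and $|x-i|\le1/4$. For $l\ne i$, it follows that
$$\ell_l(a_{j(l)}/\beta)\le\ell_l(x)\le\ell_i(x)-\frac1{4N}.$$
The $b$-terms of two pieces differ by at most $4g=\alpha\beta/(4N)$. Thus piece $i$ is maximal on $P_i(1/4)$. Its slope is
$$v_i=\alpha_ie_{j(i)}-(-1)^ige_3,\qquad\alpha_i=\alpha(1+i/N),$$
and $\|v_i\|\le3\alpha=\theta\beta/8$. By (S), $\nabla f_3=v_i$ on $P_i(1/8)$.

**The two aggregators on $P_i(1/8)$.** The vector
$$u=-\frac{e_1+e_2}{2\beta}-(-1)^i\,\frac{1+\alpha_i/(2\beta)}{g}\,e_3$$
has inner product $1$ with all three gradients. It is also a positive combination of them: subtracting $(1+\alpha_i/(2\beta))v_i/g^2$ leaves two negative coordinates and a zero. The coefficients sum to $\|u\|^2$. Hence the MGDA direction, which is the minimum-norm point of the convex hull, equals $u/\|u\|^2$.

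Since $1/g\le|u_3|\le\|u\|\le2/g$, we have $\gamma\ge g/2$. An MGDA step moves $b$ in the direction $(-1)^i$ by an amount in $[g/4,g]$, and moves each $a_j$ by at most $g^2/(2\beta)$.

The gradient $\nabla f_{j(i+1)}$ is orthogonal to the other two, so it is admissible and equals its own projection onto the dual cone. Its norm is $2\beta$. The other two projections are strictly shorter, because $\nabla f_{j(i)}$ conflicts with $v_i$ and $\|v_i\|<2\beta$. Greedy-DCP therefore selects $\nabla f_{j(i+1)}$. The resulting step translates $P_i(\rho)$ onto $P_{i+1}(\rho)$.

**The run.** Start at $(\beta,0,0)$. In phase $i=1,\dots,N$, take MGDA steps as long as they keep $|b|\le1$. Then, if $i<N$, take one Greedy-DCP step.

Each phase begins with $(-1)^ib\le0$, so it has between $\lfloor1/g\rfloor$ and $8/g$ MGDA steps. Over the whole run, MGDA moves each $a_j$ by at most $4Ng/\beta=\alpha/4<\beta/8$. By induction, phase $i$ stays in $P_i(1/8)$.

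The run thus keeps $\gamma\ge g/2$ for at least $N\lfloor1/g\rfloor=\Omega(g^{-4/3})$ steps. Apply Lemma 3 with $r=2/\theta$, and choose the largest $N$ for which the rescaled value of $g/2$ is at least $\epsilon$. ∎

### B.3 Proof of Theorem 3 (II)

We iterate the mechanism of part (I), using the short steps of one system as the long steps of the next. Fix an integer $q\ge2$. Put $K=2q+1$ and $E=\{\pm e_1,\dots,\pm e_K\}\subset\mathbb R^K$. We call the last $K$ coordinates of a system its *register*.

Call a pair $(m,p)$ *realizable* if there are $c,C>0$ and a dimension $n$ such that the following holds for all small $g>0$. Given any path $y_0,\dots,y_S\in[-1,1]^K$ with
$$S\le cg^{-p},\qquad\|y_{l+1}-y_l\|_1\le g,$$
there are $m$ convex, $\theta$-smooth, $1$-Lipschitz functions and a finite admissible unit-step run in $[-1,1]^n$ such that:

- **(a)** the register takes the values $y_0,\dots,y_S$ in order, with each entry occupying one or more consecutive iterates;
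- **(b)** at each iterate, some $u$ with $\|u\|\le C$ vanishes on the register and satisfies $\langle\nabla f_k,u\rangle\ge g$ for all $k$.

Property (b) implies $\gamma\ge g/C$ along the run.

**Lemma 4.** *The pair $(2K,1)$ is realizable.*

*Proof.* On $(b,y)\in\mathbb R\times\mathbb R^K$, take $f_v=-g(b+\langle v,y\rangle)$ for $v\in E$, and start at $(0,y_0)$. At step $l$, put $\bar v=(y_{l+1}-y_l)/g\in\operatorname{conv}E$ and use the direction $-g(1,\bar v)$. It lies in the convex hull of the gradients, and its inner products with them are $g^2(1+\langle v,\bar v\rangle)\ge0$. The requirements hold with $c=C=1$ and $u=(-1,0)$. ∎

**Lemma 5.** *If $(m,p)$ is realizable with $1\le p<2$, then so is $(m+2K+q,\,p')$, where*
$$p'=1+\frac{qp}{2q+p}.$$

*Proof.* Let $c,C$ be the constants for $(m,p)$.

*Step 1: parameters.* Given a small $g$, set
$$s=\lfloor c_1g^{-p/(2q+p)}\rfloor,\quad N=s^q,\quad\beta=16\sqrt{qsg/\theta},\quad\alpha=\frac{\theta\beta}8,\quad\hat g=(2q+5)\beta.$$
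Then $\alpha\beta=32qsg$. The quantity $N\hat g^p$ is at most a constant times $c_1^{q+p/2}$, so we can fix $c_1>0$ with $2N\le c\hat g^{-p}$. As $g\to0$, we have $s\to\infty$. We also have $s\beta\to0$, because $p/(2q+p)<1/3$.

*Step 2: the old system.* List the grid $\{0,\dots,s-1\}^q$ as $z_1,\dots,z_N$, with consecutive points at distance $1$. The function
$$\psi_i(z)=\frac{\|z\|^2-\|z-z_i\|^2}{2qs}$$
is affine. Its slope $\pi_i=z_i/(qs)$ satisfies $\pi_i\ge0$ and $\|\pi_i\|_1\le1$. Put
$$V_i=(\psi_i(z_i),-z_i)\in\mathbb R^{q+1},\qquad Y_i^\pm=\beta\,(z_i,\ V_i\pm\mathbf 1)\in\mathbb R^K.$$
We have $\|V_{i+1}-V_i\|_\infty\le1$ and $\|V_{i+1}-V_i\|_1\le2$. For small $g$, the path
$$Y_1^-,\ Y_1^+,\ Y_2^-,\ Y_2^+,\ \dots,\ Y_N^-$$
therefore lies in $[-1,1]^K$, and it has fewer than $2N$ moves, each of $\ell_1$-length at most $\hat g$. Realize it with $m$ *old* objectives at scale $\hat g$. Write their register as $(a,\sigma)$, with $a\in\mathbb R^q$ and $\sigma=(\sigma_0,\dots,\sigma_q)$.

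*Step 3: the new objectives.* Append coordinates $(b,y)\in\mathbb R\times\mathbb R^K$, starting at $(0,y_0)$. The new register is $y$. Add the envelopes of
$$\phi_j=\alpha\max\{\sigma_j,-a_j\}\qquad(1\le j\le q),$$
$$\phi_v=\max\Big\{\alpha\sigma_0,\ \max_i\big[\alpha\beta\,\psi_i(a/\beta)-2g\big((-1)^ib+\langle v,y\rangle\big)\big]\Big\}\qquad(v\in E).$$
All slopes have norm at most $\alpha+3g\le2\alpha=\theta\beta/4\le1$.

Fix a point with $(a,\sigma)=Y_i^\pm$ and $(b,y)\in[-1,1]^{K+1}$. On the ball of radius $\beta/4$ around it, the following hold.

- For $l\ne i$, we have $\alpha\beta(\psi_i-\psi_l)(a/\beta)\ge\alpha\beta/(4qs)=8g$. The $b$-terms differ by at most $8g$, so the inner maximum is attained at $i$.
- That maximum is within $\alpha\beta/4+8g\le\alpha\beta/2$ of $\alpha\beta V_{i,0}$, while $\alpha\sigma_0$ is within $\alpha\beta/4$ of $\alpha\beta(V_{i,0}\pm1)$.
- For $j\ge1$, the numbers $-a_j$ and $\sigma_j$ are within $\beta/4$ of $\beta V_{i,j}$ and $\beta(V_{i,j}\pm1)$, respectively.

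By (S), the new gradients are as follows.

| Old register | $\nabla\phi_j^\theta$ | $\nabla\phi_v^\theta$ |
|---|---|---|
| $Y_i^+$ | $\alpha e_{\sigma_j}$ | $\alpha e_{\sigma_0}$ |
| $Y_i^-$ | $-\alpha e_{a_j}$ | $(\alpha\pi_i,\,-2g(-1)^i,\,-2gv)$ on $(a,b,y)$, zero elsewhere |

*Step 4: old steps remain admissible.* The old directions still lie in the convex hull, so we only check non-conflict with the new gradients.

- A step that fixes $(a,\sigma)$ is orthogonal to all new gradients.
- So is a step from $Y_i^-$ to $Y_i^+$, since it fixes $(a,b,y)$.
- A step from $Y_i^+$ to $Y_{i+1}^-$ decreases every $\sigma_j$, so its direction has positive inner product with every new gradient.

*Step 5: inserted steps.* Suppose the old register is at $Y_i^-$ and the next required move is $y_l\to y_{l+1}$. Put
$$\rho=\frac1{1+\|\pi_i\|_1}\in[\tfrac12,1],\qquad\bar v=\frac{y_{l+1}-y_l}{2g\rho}\in\operatorname{conv}E.$$
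Give $\phi_j^\theta$ the weight $\rho\pi_{i,j}$. Spread the remaining weight $\rho$ over the $\phi_v^\theta$ so that the weighted mean of $v$ is $\bar v$. The $a$-components cancel, and the direction is $-2g\rho((-1)^i,\bar v)$ on $(b,y)$ and zero elsewhere.

This direction is orthogonal to the old gradients and to each $\nabla\phi_j^\theta$. Its inner product with $\nabla\phi_v^\theta$ is $4g^2\rho(1+\langle v,\bar v\rangle)\ge0$. It is therefore admissible. The step performs the required move of $y$, and moves $b$ in the direction $(-1)^i$ by an amount in $[g,2g]$.

On first reaching each $Y_i^-$, insert such steps as long as moves remain and $|b|\le1$ is preserved. Until the path is exhausted, phase $i$ begins with $(-1)^ib\le0$ and has room for at least $\lfloor1/(2g)\rfloor$ moves. The total capacity is at least $N\lfloor1/(2g)\rfloor\ge c'g^{-p'}$ for some $c'>0$. This proves (a).

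*Step 6: a common descent vector.* At an iterate whose old register is $Y_i^\pm$, let $u$ be the old vector from (b), extended by zeros. Set
$$u'=u+\frac g\alpha\Big(\sum_{j=0}^qe_{\sigma_j}-\sum_{j=1}^qe_{a_j}\Big)-(-1)^ie_b.$$
The middle term has norm $\sqrt K\,\beta/(32qs)\le\beta$. Thus $\|u'\|\le C+2$, and $u'$ vanishes on the new register.

The old objectives are $1$-Lipschitz, so their gradients have inner product at least $\hat g-\beta\ge g$ with $u'$. Since $u$ vanishes on $(a,\sigma,b,y)$, the table shows that each new gradient has inner product $g$ or $2g-g\|\pi_i\|_1\ge g$ with $u'$. This proves (b). ∎

**Completing the proof.** The exponents in Lemma 5 satisfy $p'\ge1$ and
$$0<2-p'=\frac{q(2-p)+p}{2q+p}\le\frac{2-p}2+\frac1q.$$
Take $q=\lceil3/\delta\rceil$. Starting from Lemma 4, apply Lemma 5 a total of $\lceil\log_2q\rceil$ times. This gives a realizable pair with $2-p\le3/q\le\delta$ and $m=O(q\log q)$.

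Realize the constant path with $S=\lfloor cg^{-p}\rfloor$. The run has at least $S$ steps, and $\gamma\ge g/C$ throughout. Apply Lemma 3 with $r=\sqrt n/\theta$ and $g=9r\eta C\epsilon/D$. ∎

### B.4 Proof of Theorem 4

**Large base step: $\eta L\ge16/m$.** Take $\theta=8/m$, write $w=(a,y)\in\mathbb R^m\times\mathbb R^m$, and read indices modulo $m$. The vectors
$$v_j=\big(e_j+e_{j+1}-\tfrac2m\mathbf 1,\ \ e_j-e_{j+1}\big)$$
sum to zero and satisfy $\langle v_j,v_l\rangle=4\delta_{jl}-4/m$. Let
$$f_j(w)=\langle v_j,w\rangle+\tfrac\theta2\|y-e_j\|^2,\qquad w_0=(0,e_0),\qquad d_t=v_t.$$
All directions have the same norm, so clipping is inactive. With unit steps we have $y_t=e_t$, and hence $d_t=\nabla f_t(w_t)$. For $j\not\equiv t$,
$$\langle\nabla f_j(w_t),d_t\rangle=-\frac4m+\theta\langle e_t-e_j,\,e_t-e_{t+1}\rangle\ge\frac4m.$$
For $j\equiv t$, the inner product is $4-4/m\ge4/m$. The run is therefore admissible and periodic. Since $\|d_t\|\le2$, it satisfies $\gamma(w_t)\ge2/m$ forever. Lemma 3, with $r$ large enough, proves the claim for all small $\epsilon$.

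**Small base step: $\eta L<16/m$.** Take $\theta=\eta L/2$ and $g=9\sqrt2\,\eta\epsilon/D$, with $\epsilon$ so small that $\sqrt m\,g\le\min\{1,\theta\}$. On $\mathbb R^m$, let
$$f_1=g\langle e_1,w\rangle,\qquad f_k=\sqrt m\,g\langle e_k,w\rangle\quad(k\ge2).$$
The gradients are orthogonal. Each of them is therefore admissible, and $\gamma^{-2}=\sum_k\|\nabla f_k\|^{-2}\le2/g^2$.

Start at $0$ with base step $1$. Use $\nabla f_1$ once, and then each other gradient $\lfloor1/(\sqrt m\,g)\rfloor$ times. Every clipped step has length $g$, so the run stays in the unit ball. By Lemma 3 with $r=1$, the rescaled run has $\gamma\ge\epsilon$ throughout. Its number of steps is at least
$$\frac{m-1}{2\sqrt m\,g}\ge\frac{\sqrt m\,D}{36\sqrt2\,\eta\epsilon}\ge\frac{m^{3/2}LD}{900\,\epsilon}.\qquad∎$$
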